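\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\mm}{\mathsf m}
\newcommand{\W}{\mathbb W_1}
\newcommand{\ttt}{\mathsf t}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\Fill}{Fill}
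\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[The critical ratio of a data space]{Closed Loop Monotone Inclusions beyond the Contraction Regime: the Critical Ratio of a Data Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monotone inclusions with decision-dependent distributions are known to converge when the sensitivity ratio $\rho=\beta\tau/\mu$ is less than $1$. We show that the threshold for the convergence of bounded trajectories is a geometric invariant $\rho^\star(\Xi)\in[1,2]$ of the data space $\Xi$, and we give a formula for it. Below $\rho^\star(\Xi)$, every bounded trajectory converges strongly to an equilibrium, in any Hilbert space and for any maximal monotone operator. Above it, periodic orbits occur. The threshold is $4/\pi$ for real data, $2/\sqrt3$ for categorical data with at least three labels, $2$ for binary data, and $1$ for Euclidean data of dimension at least two. We also treat an inertial system with Hessian damping and the forward-backward algorithm.
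\end{abstract}

\maketitle

\section{Introduction}

In performative prediction \cite{PZMH,MPZH,DX}, a decision $x$ changes the law $\mm_x$ of the data on which it is evaluated. One then looks for a decision that is optimal for the law it induces:
\[
\bar x\in\operatorname*{argmin}_x\ \mathbb E_{\xi\sim\mm_{\bar x}}f(x,\xi)+g(x).
\]
Ennaji, Fadili and Attouch \cite{EFA} approach this problem through the differential inclusion
\begin{equation}\tag{SMI}\label{SMI}
\dot x(t)+A(x(t))+\mathbb E_{\xi\sim \mm_{x(t)}}B(x(t),\xi)\ni0,
\end{equation}
where decisions lie in a Hilbert space and data in a Polish space $\Xi$. The optimization problem corresponds to $A=\partial g$ and $B=\nabla_xf$.

The theory is governed by the ratio $\rho=\beta\tau/\mu$. Here $\beta$ is the Lipschitz constant of $B$ in the data, $\tau$ is the Lipschitz constant of $x\mapsto\mm_x$ for the Wasserstein distance, and $\mu$ is the modulus of strong monotonicity for a frozen law. When $\rho<1$, the equilibrium is unique and attracts all trajectories \cite{EFA}. The second-order results of \cite{EFA,SEF} also lie in the contraction regime. The value $1$ is usually regarded as the end of the theory. Retraining may diverge when $\rho\ge1$ \cite{PZMH}, and computing an $\varepsilon$-equilibrium is PPAD-hard already for $\rho=1+O(\varepsilon)$ \cite{ACPSY}.

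The hard instances of \cite{ACPSY} use data of the same dimension as the decision. This leads to the following question.

\smallskip
\emph{For a given data space $\Xi$, how large must $\rho$ be before the closed loop can sustain a bounded motion that never settles?}
\smallskip

Counting dimensions does not answer it. Even for $\Xi=\R$, the law $\mm_x$ has infinitely many degrees of freedom, and all of them may be fed back. We answer the question for every $\Xi$.

\subsection{Statement of the problem}
Let $\cH$ be a real Hilbert space, and let $(\Xi,d)$ be a complete separable metric space with at least two points. For a law $\mm$ on $\Xi$ with finite first moment, put $B_\mm(x)=\mathbb E_{\xi\sim\mm}B(x,\xi)$ and $F_\mm=A+B_\mm$. We use the assumptions of \cite{EFA}, except that $\dom A$ may have empty interior.

\begin{assumption}\label{A1}
The operator $A:\cH\rightrightarrows\cH$ is maximal monotone, and $B(x,\cdot):\Xi\to\cH$ is $\beta$-Lipschitz for each $x\in\cH$.
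\end{assumption}

\begin{assumption}\label{A2}
Each $\mm_x$ has finite first moment, and $\W(\mm_x,\mm_y)\le\tau\|x-y\|$ for all $x,y\in\cH$.
\end{assumption}

\begin{assumption}\label{A3}
For each $y\in\cH$, $B_{\mm_y}$ is $L$-Lipschitz and $F_{\mm_y}$ is $\mu$-strongly monotone, with $\mu>0$.
\end{assumption}

We write $\cB(x)=B_{\mm_x}(x)$ and $\cF=A+\cB$. Thus \eqref{SMI} reads $\dot x+\cF(x)\ni0$, and the equilibria are the zeros of $\cF$.

\subsection{Contributions and organization of the paper}
We attach to $\Xi$ a number $\rho^\star(\Xi)$, which measures how well a Euclidean plane can be sent into the space of laws on $\Xi$ and read back by taking expectations (Definition~\ref{def:ratio}). Our main result, Theorem~\ref{thm:main}, states that this number is the exact threshold. Theorem~\ref{thm:values} gives the following values.

\begin{center}
\begin{tabular}{ll}
\toprule
Data space $\Xi$ & $\rho^\star(\Xi)$\\
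\midrule
two points & $2$\\
$N+1$ points on a line & $2/\big(N\sin\frac{\pi}{2N}\big)$\\
$\R$, or any infinite closed subset of $\R$ & $4/\pi$\\
three or more labels, with the discrete metric & $2/\sqrt3$\\
Euclidean space of dimension at least two & $1$\\
\bottomrule
\end{tabular}
\end{center}

For $1<\rho<\rho^\star(\Xi)$, the flow may expand distances and have many equilibria, but the geometry of $\W$ forces it to contract areas. The principle that area contraction leads to convergence is due to Smith \cite{Smith} and to Li and Muldowney \cite{LM93,LM95}; see also \cite{WKM}. Their convergence theorems concern $C^1$ vector fields in finite dimension and use Pugh's closing lemma. Anikushin \cite{Ani} recently gave a version for attractors in metric spaces, where convergence to a single point is obtained from finiteness of the set of equilibria or from center manifolds. Since \eqref{SMI} has neither smoothness nor compactness, we prove the version we need (Proposition~\ref{prop:conv}). It starts from the classical idea of spanning a closed orbit by a surface of least area.

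Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:first} proves the main theorem. Section~\ref{sec:inertial} treats the inertial system of \cite{EFA}. Section~\ref{sec:ratio} computes $\rho^\star$. Section~\ref{sec:fb} deals with the forward-backward algorithm, and Section~\ref{sec:comments} lists open points. The appendix proves a convergence criterion for polygonal lines.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Monotone inclusions}\label{sec:semigroup}
Let $a\ge0$. We call $\cG:\cH\rightrightarrows\cH$ \emph{maximal $a$-hypomonotone} if $\cG+a\Id$ is maximal monotone. A \emph{trajectory} of $\dot x+\cG(x)\ni0$ is a global strong solution: it is continuous on $[0,\infty)$, locally absolutely continuous on $(0,\infty)$, and satisfies the inclusion almost everywhere.

We use the following facts \cite{Brezis,CL}. The set $D=\overline{\dom\cG}$ is convex. If $h>0$ and $ha<1$, the resolvent $J_{h\cG}=(\Id+h\cG)^{-1}$ is defined on $\cH$ and is $(1-ha)^{-1}$-Lipschitz. The formula
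\[
\Phi_tx=\lim_{N\to\infty}J_{(t/N)\cG}^N\,x
\]
defines a continuous semigroup of $e^{at}$-Lipschitz maps of $D$, and every trajectory is an orbit of this semigroup. If $x\in\dom\cG$, then $t\mapsto\Phi_tx$ is a trajectory, and it is Lipschitz on bounded intervals.

\subsection{Transportation distance}
Let $\mathcal M_0(\Xi)$ be the space of finitely supported signed measures of total mass zero, with the norm
\[
\|\nu\|_{\rm KR}=\sup\Big\{\int\varphi\,\dd\nu:\ \varphi:\Xi\to\R\text{ is $1$-Lipschitz}\Big\}.
\]
Its completion $\mathcal M(\Xi)$ is the Lipschitz-free space of $\Xi$. Finitely supported laws are $\W$-dense among laws with finite first moment. Hence the difference of two laws with finite first moment belongs to $\mathcal M(\Xi)$, and $\|\mm-\mm'\|_{\rm KR}=\W(\mm,\mm')$.

\begin{definition}[Critical ratio]\label{def:ratio}
A pair $(b,\nu)$ is \emph{admissible} if $b:\Xi\to\R^2$ is $1$-Lipschitz for the Euclidean norm and $\nu=(\nu_1,\nu_2)\in\mathcal M_0(\Xi)^2$ satisfies
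\[
\|\theta_1\nu_1+\theta_2\nu_2\|_{\rm KR}\le|\theta|\qquad\text{for all }\theta\in\R^2.
\]
We set
\[
\ttt(\Xi)=\sup_{(b,\nu)\text{ admissible}}\Big(\int b_1\,\dd\nu_1+\int b_2\,\dd\nu_2\Big),
\qquad
\rho^\star(\Xi)=\frac2{\ttt(\Xi)}.
\]
\end{definition}

The quantity being maximized is the trace of the matrix $G(b,\nu)=(\int b_i\,\dd\nu_j)_{i,j}$, whose operator norm is at most $1$. Taking $\nu_2=0$ gives $\ttt(\Xi)\ge1$. Therefore $1\le\rho^\star(\Xi)\le2$. By density, $\ttt(\Xi)$ does not change if we allow $\nu\in\mathcal M(\Xi)^2$.

\begin{lemma}\label{lem:div}
Let $z\in\R^2\mapsto\mm_z$ be $\tau$-Lipschitz for $\W$, and let $b:\Xi\to\R^2$ be $\beta$-Lipschitz. Then $\psi(z)=\int b\,\dd\mm_z$ satisfies $|\dv\psi|\le\beta\tau\,\ttt(\Xi)$ in the sense of distributions.
\end{lemma}

\begin{proof}
Mollify $z\mapsto\mm_z-\mm_0\in\mathcal M(\Xi)$. The result is smooth and $\tau$-Lipschitz, so at each point its partial derivatives satisfy $\|\theta_1\nu_1+\theta_2\nu_2\|_{\rm KR}\le\tau|\theta|$. The corresponding mollification of $\psi$ has divergence $\sum_i\int b_i\,\dd\nu_i$, of absolute value at most $\beta\tau\,\ttt(\Xi)$. Now let the mollification parameter tend to zero.
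\end{proof}

\subsection{Filling area}
Let $D\subset\cH$ be closed and convex. A \emph{path} is a Lipschitz map $\Gamma$ from a compact interval to $D$. In the spirit of metric currents \cite{AK}, we identify it with the functional
\[
\Gamma(f,g)=\int\big\langle f\circ\Gamma,(g\circ\Gamma)'\big\rangle\,\dd t
\]
on pairs of Lipschitz maps $f,g:D\to\cH$. Real-valued $f,g$ are included by identifying $\R$ with a line. Concatenation of paths then becomes addition, and reversal becomes a change of sign. We write $[p,q]$ for the segment from $p$ to $q$. A \emph{cycle} is a finite sum of closed paths. A Lipschitz map $\Psi:D\to D$ acts by $(\Psi\Gamma)(f,g)=\Gamma(f\circ\Psi,g\circ\Psi)$.

Let $Q=[0,1]^2$. A Lipschitz map $u:Q\to D$ is differentiable almost everywhere. We denote its boundary path by $\partial u$, and we set
\[
\Area(u)=\int_Q\sqrt{\det(Du^*Du)},\qquad
\Fill(\Gamma)=\inf\Big\{\sum_{i=1}^n\Area(u_i):\ \Gamma=\sum_{i=1}^n\partial u_i\Big\}.
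\]
We say that $\Psi$ has \emph{area factor} $q$ if $\Area(\Psi\circ u)\le q\Area(u)$ for all such $u$.

\begin{lemma}\label{lem:fill}
The functional $\Fill$ is even and subadditive on cycles. Moreover:
\begin{enumerate}
\item[(i)] a closed path of length $\lambda$ has $\Fill\le\lambda^2/4$;
\item[(ii)] if $\Psi$ has area factor $q$, then $\Fill(\Psi\Gamma)\le q\Fill(\Gamma)$;
\item[(iii)] $|\Gamma(f,g)|\le2\Lip(f)\Lip(g)\Fill(\Gamma)$ for every cycle $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion and (ii) follow from the definitions. For (i), use the cone $u(s,t)=\Gamma(0)+s(\Gamma(t)-\Gamma(0))$ and the bound $\|\Gamma(t)-\Gamma(0)\|\le\lambda/2$. For (iii), Green's formula, extended to Lipschitz maps by mollification, gives
\[
\partial u(f,g)=\int_Q\langle\partial_1(f\circ u),\partial_2(g\circ u)\rangle-\langle\partial_2(f\circ u),\partial_1(g\circ u)\rangle .
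\]
The integrand is invariant under rotations of the coordinates. Evaluating it in the singular directions of $Du$ bounds it by $2\Lip(f)\Lip(g)\sqrt{\det(Du^*Du)}$.
\end{proof}

For a sequence $(x_k)_{k\ge0}$ in $D$ and $i\le j$, we write
\[
d_k=\|x_{k+1}-x_k\|,\qquad P_{ij}=\sum_{k=i}^{j-1}[x_k,x_{k+1}],\qquad\Pi_{ij}=P_{ij}+[x_j,x_i].
\]
The next criterion replaces compactness in our arguments. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:polygon}
Let $r_k\ge d_k$ and $\Delta_{ij}=\|x_i-x_j\|+r_i+r_j$. Suppose that, for some $C\ge1$,
\begin{equation}\label{star}
\Fill(\Pi_{ij})+\sum_{k=i}^jr_k^2\le C\Delta_{ij}^2\qquad\text{for all }i<j.
\end{equation}
If $\liminf_{j}\Delta_{0j}<\infty$, then $(x_k)$ converges strongly.
\end{lemma}

\section{First-order monotone inclusions}\label{sec:first}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{A1}--\ref{A3} hold with $\rho<\rho^\star(\Xi)$, and let $x$ be a trajectory of \eqref{SMI}. Then either $\|x(t)\|\to\infty$, or $x(t)$ converges strongly to an equilibrium $\bar x$ and $\W(\mm_{x(t)},\mm_{\bar x})\to0$.
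\item[(ii)] For every $\rho>\rho^\star(\Xi)$, there is an instance of Assumptions~\ref{A1}--\ref{A3} on $\Xi$ with ratio $\rho$, $\cH=\R^2$ and $A=0$, for which \eqref{SMI} has a nonconstant periodic trajectory.
\end{enumerate}
\end{theorem}

Throughout, we use the constants
\begin{equation}\label{constants}
\ell=L+\beta\tau,\qquad a=\mu(\rho-1)_+,\qquad c=2\mu-\beta\tau\,\ttt(\Xi)=2\mu\Big(1-\frac{\rho}{\rho^\star(\Xi)}\Big).
\end{equation}

\subsection{The trace of the closed loop operator}
The operator $\cF$ has no Jacobian, so we differentiate along surfaces in its graph.

\begin{definition}\label{def:trace}
An operator $\cG$ has \emph{planar trace at least $c$} if the following holds. Let $v,w$ be Lipschitz maps from a neighborhood of $0\in\R^2$ to $\cH$, with $w(z)\in\cG(v(z))$. If both are differentiable at $0$ and $Dv(0)$ is an isometry, then $M=Dv(0)^*Dw(0)$ satisfies $\tr M\ge c$.
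\end{definition}

If $\cG+a\Id$ is also monotone, the eigenvalues of the symmetric part of $M$ satisfy
\begin{equation}\label{eigs}
\alpha_1,\alpha_2\ge-a,\qquad\alpha_1+\alpha_2\ge c.
\end{equation}

\begin{proposition}\label{prop:trace}
Under Assumptions~\ref{A1}--\ref{A3}, $\cB$ is $\ell$-Lipschitz, and $\cF$ is maximal $a$-hypomonotone with planar trace at least $c$.
\end{proposition}

\begin{proof}
As in \cite{DX,EFA}, testing against unit vectors gives $\|B_{\mm_y}(x)-B_{\mm_{y'}}(x)\|\le\beta\tau\|y-y'\|$. Hence $(x,y)\mapsto B_{\mm_y}(x)$ is Lipschitz, and $\cB$ is $\ell$-Lipschitz. If $w\in\cF(x)$ and $w'\in\cF(x')$, then $w'+B_{\mm_x}(x')-\cB(x')\in F_{\mm_x}(x')$. Therefore
\[
\langle w-w',x-x'\rangle\ge(\mu-\beta\tau)\|x-x'\|^2 .
\]
For $\lambda>\ell$ and $z\in\cH$, the map $x\mapsto J_{A/\lambda}((z-\cB(x))/\lambda)$ is a strict contraction. Thus $\cF+\lambda\Id$ is onto, and maximality follows from Minty's theorem.

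Let $v,w,M$ be as in Definition~\ref{def:trace}, and put $V=Dv(0)$ and $y(z')=v(0)+Vz'$. We separate the two roles of the decision by setting
\[
W(z,z')=w(z)-\cB(v(z))+B_{\mm_{y(z')}}(v(z))\ \in\ F_{\mm_{y(z')}}(v(z)).
\]
This map is Lipschitz, and $W(z,z)=w(z)+o(|z|)$. By the Arzel\`a--Ascoli theorem, the maps
\[
\psi_\varepsilon(z,z')=\varepsilon^{-1}V^*\big(W(\varepsilon z,\varepsilon z')-w(0)\big)
\]
converge locally uniformly, along a sequence $\varepsilon\to0$, to a Lipschitz map $\psi:\R^2\times\R^2\to\R^2$. It satisfies $\psi(z,z)=Mz$.

Since $(v(\varepsilon z)-v(0))/\varepsilon\to Vz$ strongly, Assumption~\ref{A3} shows that $\psi(\cdot,z')$ is $\mu$-strongly monotone. Hence $\dv_z\psi\ge2\mu$. Next, apply Lemma~\ref{lem:div} to $b=V^*B(v(\varepsilon z),\cdot)$ and to the $\varepsilon\tau$-Lipschitz family $z'\mapsto\mm_{y(\varepsilon z')}$. This gives $\dv_{z'}\psi_\varepsilon\ge-\beta\tau\,\ttt(\Xi)$ in the sense of distributions, and the bound passes to $\psi$.

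Both bounds hold pointwise for any mollification $\tilde\psi$ of $\psi$. By the chain rule, $z\mapsto\tilde\psi(z,z)$ has divergence at least $c$. These maps converge uniformly to $z\mapsto Mz$, so $\tr M\ge c$.
\end{proof}

\subsection{Convergence properties}
In Lemma~\ref{lem:area} and Proposition~\ref{prop:conv}, $a\ge0$ and $c>0$ are arbitrary, and $\cG$ is any maximal $a$-hypomonotone operator with planar trace at least $c$.

\begin{lemma}\label{lem:area}
The map $\Phi_t$ has area factor $e^{-ct}$.
\end{lemma}

\begin{proof}
Let $u:Q\to D$ be Lipschitz and $ha<1$. Put $v=J_{h\cG}\circ u$ and $w=(u-v)/h\in\cG(v)$. Consider a point where $u$ and $v$ are differentiable and $Dv$ has rank two. A linear change of variables multiplies both area elements by the same number, so we may assume that $Dv$ is an isometry. The area element of $v$ is then $1$, and that of $u$ is at least
\[
\det(Dv^*Du)=\det(I+hM)\ge(1+h\alpha_1)(1+h\alpha_2)\ge(1-ha)\big(1+h(a+c)\big).
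\]
Here we used \eqref{eigs} and the fact that the determinant of a $2\times2$ matrix is at least that of its symmetric part. Consequently the maps $u_N=J_{(t/N)\cG}^N\circ u$ satisfy $\limsup_N\Area(u_N)\le e^{-ct}\Area(u)$.

The $u_N$ are uniformly Lipschitz and converge uniformly to $\Phi_t\circ u$. Fix an orthonormal basis of a separable closed subspace containing their ranges. The area element is the $\ell^2$ norm of the family of $2\times2$ Jacobian minors. Each minor converges weakly-$*$ in $L^\infty(Q)$, by the weak continuity of Jacobian determinants \cite[Chapter~8]{Dac}. Using weak lower semicontinuity for finite families of minors, and then monotone convergence, we get $\Area(\Phi_t\circ u)\le\liminf_N\Area(u_N)$.
\end{proof}

\begin{proposition}\label{prop:conv}
Every trajectory of $\dot x+\cG(x)\ni0$ either tends to infinity in norm or converges strongly to a zero of $\cG$.
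\end{proposition}

\begin{proof}
Assume that $\|x(t)\|\not\to\infty$. After a time shift, $x(0)\in\dom\cG$. Fix any $T\ge(\log2)/c$, and put $\Lambda=e^{aT}$ and $x_k=x(kT)$. Let $X_{ij}$ be the path $x|_{[iT,jT]}$, and define
\[
\Gamma_{ij}=X_{ij}+[x_j,x_i],\qquad r_k^2=d_k^2+\Fill(\Gamma_{k,k+1}).
\]
We check the hypotheses of Lemma~\ref{lem:polygon}. The constants $C_1,C_2,\dots$ depend only on $T$ and $\Lambda$.

\smallskip
\emph{Step 1: filling an arc of the trajectory.} The cycle $\Phi_T\Gamma_{ij}-\Gamma_{i+1,j+1}$ equals $\Phi_T[x_j,x_i]+[x_{i+1},x_{j+1}]$, a closed path of length at most $2\Lambda\|x_i-x_j\|$. By Lemmas~\ref{lem:fill} and~\ref{lem:area},
\begin{equation}\label{shift}
\Fill(\Gamma_{i+1,j+1})\le\tfrac12\Fill(\Gamma_{ij})+\Lambda^2\|x_i-x_j\|^2 .
\end{equation}
Since $d_{k+1}\le\Lambda d_k$, this gives in particular
\begin{equation}\label{rec}
r_{k+1}^2\le\tfrac12r_k^2+2\Lambda^2d_k^2 .
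\end{equation}
Moreover, $\Gamma_{ij}-\Gamma_{i+1,j+1}-\Gamma_{i,i+1}+\Gamma_{j,j+1}$ is the quadrilateral with vertices $x_j,x_i,x_{i+1},x_{j+1}$. Its length is at most $(1+\Lambda)\Delta_{ij}$. Hence
\[
\Fill(\Gamma_{ij})\le\Fill(\Gamma_{i+1,j+1})+r_i^2+r_j^2+\Lambda^2\Delta_{ij}^2 .
\]
As $\Fill(\Gamma_{ij})$ is finite, \eqref{shift} yields $\Fill(\Gamma_{ij})\le C_1\Delta_{ij}^2$.

\smallskip
\emph{Step 2: the sum of the squared steps.} Consider the Lipschitz maps $f(p)=\Phi_Tp-p$ and $g(p)=\int_0^T\Phi_sp\,\dd s$. They satisfy $\frac{\dd}{\dd t}g(x(t))=f(x(t))$. For $t\in[(k-1)T,kT]$ we have $d_k\le\Lambda\|f(x(t))\|$. Therefore
\[
X_{ij}(f,g)=\int_{iT}^{jT}\|f(x(t))\|^2\,\dd t\ge T\Lambda^{-2}\sum_{k=i+1}^jd_k^2 .
\]
On $[x_j,x_i]$ we have $\|f\|\le d_i+(1+\Lambda)\|x_i-x_j\|$, so $|[x_j,x_i](f,g)|\le C_2\Delta_{ij}^2$. Step~1 and Lemma~\ref{lem:fill}(iii) now give $\sum_{k=i}^jd_k^2\le C_3\Delta_{ij}^2$. Summing \eqref{rec}, we obtain $\sum_{k=i}^jr_k^2\le C_4\Delta_{ij}^2$. Finally, $\Pi_{ij}=\Gamma_{ij}-\sum_{k=i}^{j-1}\Gamma_{k,k+1}$. Thus \eqref{star} holds for some $C$.

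\smallskip
\emph{Step 3: convergence of $(x_k)$.} For $s\le T$ we have $\|\Phi_sp-x(s)\|\le\Lambda\|p-x_0\|$. As $\|x(t)\|\not\to\infty$, it follows that $x_j$ is bounded along an infinite set of indices $\mathcal J$. Fix $n$ with $2^n\ge6C$. Since $d_j\le d_0+(1+\Lambda)\|x_j-x_0\|$, the quantities $d_j,\dots,d_{j+n}$ and $x_{j+n}$ are bounded for $j\in\mathcal J$. By \eqref{star} and \eqref{rec},
\[
r_j^2\le C\Delta_{0,j+n}^2\le3Cr_{j+n}^2+O(1)\le\tfrac12r_j^2+O(1),\qquad j\in\mathcal J.
\]
So $\Delta_{0j}$ is bounded on $\mathcal J$. By Lemma~\ref{lem:polygon}, $x_k$ converges strongly to some $\bar x\in D$.

\smallskip
\emph{Step 4: the limit.} Step~3 implies $x(t+T)-x(t)\to0$. This holds for every $T\ge(\log2)/c$, so $x(t+s)-x(t)\to0$ for every $s\ge0$. Hence $\Phi_s\bar x=\bar x$ for all $s$. For $s\le T$ we get $\|x(kT+s)-\bar x\|\le\Lambda\|x_k-\bar x\|$, so $x(t)\to\bar x$. If $w\in\cG(v)$, then
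\[
\tfrac12\tfrac{\dd}{\dd t}\|x-v\|^2\le a\|x-v\|^2+\langle w,v-x\rangle .
\]
Integrating over $[t,t+1]$ and letting $t\to\infty$ gives $\langle w+av-a\bar x,v-\bar x\rangle\ge0$. By maximality of $\cG+a\Id$, we conclude that $0\in\cG(\bar x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The constant $c$ in \eqref{constants} is positive. Apply Propositions~\ref{prop:trace} and~\ref{prop:conv}, and then Assumption~\ref{A2}.
\end{proof}

Escape to infinity cannot be excluded when $\rho\ge1$, as is shown by $\cH=\Xi=\R$, $A=0$, $B(x,\xi)=x-\xi$ and $\mm_x=\delta_{1+\rho x}$. It does not occur in the following cases, where we also obtain the existence of equilibria.

\begin{corollary}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\rho<\rho^\star(\Xi)$. Suppose that $\dom A$ is bounded, or that $R=\sup_x\W(\mm_x,\mm_0)$ is finite, as happens when $\Xi$ is bounded. Then an equilibrium exists, and every trajectory converges strongly to one.
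\end{corollary}

\begin{proof}
Trajectories exist by Section~\ref{sec:semigroup}, so it suffices to show that they are bounded. This is clear in the first case. In the second, fix $w\in F_{\mm_0}(v)$ and note that $\frac12\frac{\dd}{\dd t}\|x-v\|^2\le-\mu\|x-v\|^2+(\|w\|+\beta R)\|x-v\|$.
\end{proof}

\subsection{Periodic orbits above the threshold}
We identify $\R^2$ with $\mathbb C$ and denote by $\proj$ the projection onto the closed unit disc.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We have $2/\rho<\ttt(\Xi)$. After scaling $b$, we find an admissible pair whose matrix $G=G(b,\nu)$ has trace $2/\rho$. Let $\mm_0$ be the uniform law on the union of the supports of $\nu_1$ and $\nu_2$. For small $\tau>0$,
\[
\mm_x=\mm_0+\tau\big((\proj x)_1\,\nu_1+(\proj x)_2\,\nu_2\big)
\]
is a family of probability measures satisfying Assumption~\ref{A2}. For $N>0$, set
\[
B(x,\xi)=x+N\mathrm ix-\frac\rho\tau\Big(b(\xi)-\int b\,\dd\mm_0\Big).
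\]
Assumptions~\ref{A1} and~\ref{A3} hold with $\beta=\rho/\tau$ and $\mu=1$. In the unit disc, $\cF$ is the real linear map $I+N\mathrm i-\rho G$. Its trace is zero, and its determinant is positive for large $N$. All small nonzero trajectories are therefore periodic and nonconstant.
\end{proof}

For real data, the threshold is already sharp for least squares.

\begin{example}\label{ex}
Let $\Xi=\R$, $\cH=\mathbb C$ and $A=0$. Let $\mm_x$ be the law on $[0,2\pi]$ defined by
\[
\mm_x\big((\xi,\infty)\big)=\frac34-\frac{\xi}{4\pi}+\frac1{4\pi}\langle e^{\mathrm i\xi},\proj x\rangle,\qquad0\le\xi<2\pi .
\]
The right-hand side is nonincreasing in $\xi$ and lies in $[0,1]$. On the line, $\W$ is the $L^1$ distance between distribution functions, so Assumption~\ref{A2} holds with $\tau=1/\pi$. Given $\lambda\in\mathbb C$, define $b$ by $b'(\xi)=4(1-\lambda)e^{\mathrm i\xi}$ and $\int b\,\dd\mm_0=0$. Integration by parts gives $\int b\,\dd\mm_x=(1-\lambda)\proj x$. For the loss $f(x,\xi)=\frac12|x-b(\xi)|^2$ and $B=\nabla_xf$, we obtain
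\[
\rho=\frac4\pi|1-\lambda|,\qquad\cF(x)=\lambda x\quad\text{for }|x|\le1 .
\]
Small imaginary values of $\lambda$ give periodic orbits with $\rho$ arbitrarily close to $4/\pi$. Taking instead $\lambda=0$ and $A(x)=\mathrm ix$ gives periodic orbits with $\rho=4/\pi$.
\end{example}

\section{Inertial system with viscous and Hessian damping}\label{sec:inertial}

We turn to the system $\ddot x+\gamma\dot x+\cF(x)+\omega\frac{\dd}{\dd t}\cF(x)=0$, with constants $\gamma,\omega>0$. Following \cite{AABR,EFA}, we use its first-order form, which makes sense for set-valued $A$:
\begin{equation}\label{inertial}
\dot x+\omega\cF(x)+\kappa x+\frac y\omega\ni0,\qquad\dot y+\kappa x+\frac y\omega=0,\qquad\kappa=\gamma-\frac1\omega .
\end{equation}
With enough friction, the whole range $\rho<\rho^\star(\Xi)$ is preserved. The required friction does not depend on $L$.

\begin{theorem}\label{thm:inertial}
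Let Assumptions~\ref{A1}--\ref{A3} hold with $\rho<\rho^\star(\Xi)$, and let $a,c$ be given by \eqref{constants}. Suppose that
\[
\gamma>\max\Big\{\frac1\omega,\ \frac{2\omega a(a+c)}c\Big\}.
\]
If $(x,y)$ is a trajectory of \eqref{inertial} and $x$ is bounded, then $x(t)$ converges strongly to an equilibrium.
\end{theorem}

\begin{proof}
Put $y=\sqrt{\kappa\omega}\,p$. In the variables $(x,p)$, the system is governed by the maximal $\omega a$-hypomonotone operator
\[
\cG(x,p)=(\omega\cF(x),0)+\tfrac12\nabla q(x,p),\qquad q(x,p)=\big\|\sqrt\kappa\,x+p/\sqrt\omega\big\|^2 .
\]
The first component of a zero of $\cG$ is an equilibrium. Also, $y$ is bounded when $x$ is. By Proposition~\ref{prop:conv}, it suffices to bound the planar trace of $\cG$ below by a positive constant.

Take a surface $(v,p)$ as in Definition~\ref{def:trace}, and let $w\in\cF(v)$ be the associated selection. We must bound the trace of the quadratic form
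\[
\zeta\in\R^2\mapsto\omega\langle Dv\,\zeta,Dw\,\zeta\rangle+q(Dv\,\zeta,Dp\,\zeta).
\]
There are a plane $E$ containing the range of $Dv$ and a symmetric operator $S$ on $E$, with eigenvalues satisfying \eqref{eigs}, such that $\langle Dv\,\zeta,Dw\,\zeta\rangle\ge\langle S\,Dv\,\zeta,Dv\,\zeta\rangle$. If $Dv$ has rank two, this is Proposition~\ref{prop:trace} after a linear change of variables. Otherwise, let $S$ equal $-a$ on a line containing the range and $a+c$ on an orthogonal line, enlarging $\cH$ if necessary.

Let $E'$ be the span of $E$ and the range of $Dp$. By Ky Fan's principle, our trace is at least the sum of the two smallest eigenvalues of the form $\omega\langle Sx,x\rangle+q(x,p)$ on $E\times E'$. Each eigenvalue of this form is either $1/\omega$ or one of the eigenvalues $\lambda_-(\alpha)\le1/\omega\le\lambda_+(\alpha)$ of
\[
\begin{pmatrix}\omega\alpha+\kappa&\sqrt{\kappa/\omega}\\ \sqrt{\kappa/\omega}&1/\omega\end{pmatrix},\qquad\alpha=\alpha_1,\alpha_2 .
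\]
The function $\lambda_-$ is nondecreasing and concave. By \eqref{eigs}, the trace is therefore at least $\lambda_-(-a)+\lambda_-(a+c)$. The characteristic equation reads $(\gamma+\omega\alpha)\lambda_-=\alpha+\lambda_-^2$, and $\gamma>\omega a$. Hence
\[
\lambda_-(-a)+\lambda_-(a+c)\ge\frac{-a}{\gamma-\omega a}+\frac{a+c}{\gamma+\omega(a+c)}=\frac{\gamma c-2\omega a(a+c)}{(\gamma-\omega a)(\gamma+\omega(a+c))}>0.\qedhere
\]
\end{proof}

\begin{remark}
For real data, no choice of $\gamma$ and $\omega$ improves on $4/\pi$. In Example~\ref{ex}, take $\lambda=(s^2-\mathrm i\gamma s)/(1+\mathrm i\omega s)$ with $s>0$. Then $x(t)=e^{\mathrm ist}/2$ solves the inertial system, and $\rho\to4/\pi$ as $s\to0$.
\end{remark}

\section{On the critical ratio of a data space}\label{sec:ratio}

Computing $\rho^\star$ leads to extremal problems for convex sets in the plane.

\begin{theorem}\label{thm:values}
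\leavevmode
\begin{enumerate}
\item[(i)] If $\Xi\subset\R$ has $N+1$ points, then $\rho^\star(\Xi)=2/(N\sin\frac\pi{2N})$. If $\Xi\subset\R$ is closed and infinite, then $\rho^\star(\Xi)=4/\pi$.
\item[(ii)] If $\Xi$ has at least three points and carries the discrete metric, so that $\W$ is the total variation distance, then $\rho^\star(\Xi)=2/\sqrt3$.
\item[(iii)] If $\Xi$ is a separable Hilbert space of dimension at least two, then $\rho^\star(\Xi)=1$.
\item[(iv)] Every finite $\Xi$ has $\rho^\star(\Xi)>1$. Every infinite $\Xi$ has $\rho^\star(\Xi)\le4/\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We regard $\nu$ as an $\R^2$-valued measure.

(i) Let $\nu$ be supported in $\xi_0<\dots<\xi_N$, and put
\[
g_j=(\xi_j-\xi_{j-1})\,\nu([\xi_j,\infty)),\qquad u_j=\frac{b(\xi_j)-b(\xi_{j-1})}{\xi_j-\xi_{j-1}},\qquad1\le j\le N.
\]
Summation by parts gives $\tr G(b,\nu)=\sum_j\langle u_j,g_j\rangle$ and $\|\langle\theta,\nu\rangle\|_{\rm KR}=\sum_j|\langle\theta,g_j\rangle|$. The $g_j$ are arbitrary, and by affine interpolation so are the $u_j$, subject to $|u_j|\le1$. We must therefore maximize $\sum_j|g_j|$ under the constraint that the polygon $Z=\sum_j[-g_j,g_j]$, whose support function is $h_Z(\theta)=\sum_j|\langle\theta,g_j\rangle|$, lies in the unit disc.

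If $Z\ne\{0\}$, it has at most $2N$ vertices, and their normal cones have angles $\vartheta_l\le\pi$ with sum $2\pi$. By concavity of the sine,
\[
4\sum_j|g_j|=\int_{|\theta|=1}h_Z\le\sum_l2\sin\frac{\vartheta_l}2\le4N\sin\frac\pi{2N}.
\]
Equality holds for the inscribed regular $2N$-gon, which is a sum of $N$ segments. For infinite $\Xi$, take the supremum over $N$, which is $\pi/2$.

(ii) Let $(b,\nu)$ be admissible, and write $\nu=\sum_jg_j\delta_{\xi_j}$. Then $\sum_jg_j=0$ and $\|\langle\theta,\nu\rangle\|_{\rm KR}=\frac12\sum_j|\langle\theta,g_j\rangle|$. Rotated by a right angle and ordered by argument, the $g_j$ are the edges of a convex polygon $K'$, possibly degenerate. Admissibility says that all widths of $K'$ are at most $1$. The convex hull $K$ of the points $b(\xi_j)$ also has diameter at most $1$. Moreover,
\[
\tr G(b,\nu)\le\sum_jh_K(g_j)=2V(K,K'),
\]
where $2V(K,K')=|K+K'|-|K|-|K'|$ is twice the mixed area.

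We use four classical facts \cite{BF}. Mixed area is monotone under inclusion. A plane set of diameter at most $1$ lies in a body of constant width $1$. Such a body has area at least $(\pi-\sqrt3)/2$ (the Blaschke--Lebesgue theorem). A plane set of diameter at most $2$ has area at most $\pi$. Enlarging $K$ and $K'$ to bodies of constant width $1$, we get
\[
\tr G(b,\nu)\le\pi-(\pi-\sqrt3)=\sqrt3 .
\]
For equality, take three unit vectors $g_1,g_2,g_3$ with sum zero. Put $b(\xi_j)=g_j/\sqrt3$, and $b=0$ elsewhere. This pair is admissible because $\frac12\sum_j|\langle\theta,g_j\rangle|=\max_j|\langle\theta,g_j\rangle|$.

(iii) Identify $\R^2$ with a plane in $\Xi$. Apply Lemma~\ref{lem:div} to $\mm_z=\delta_z$, with $b$ the orthogonal projection onto this plane. This gives $\ttt(\Xi)\ge2$.

(iv) For finite $\Xi$, the supremum defining $\ttt(\Xi)$ is attained. If it were $2$, a maximizer would have $G=I$, and hence $\|\langle\theta,\nu\rangle\|_{\rm KR}=|\theta|$ for all $\theta$. This is impossible, since the unit ball of $\mathcal M_0(\Xi)$ is a polytope.

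Now let $\Xi$ be infinite. Take the extremal vectors $g_1,\dots,g_N$ from (i), put $u_j=g_j/|g_j|$, and fix $\varepsilon\in(0,1)$. It suffices to find a $1$-Lipschitz map $b$ and points $p_j\ne q_j$ with
\[
\langle b(p_j)-b(q_j),u_j\rangle\ge(1-\varepsilon)\,d(p_j,q_j).
\]
Indeed, $\nu=\sum_jg_j(\delta_{p_j}-\delta_{q_j})/d(p_j,q_j)$ then gives $\ttt(\Xi)\ge(1-\varepsilon)N\sin\frac\pi{2N}$.

Suppose first that $\Xi$ is unbounded or has a nonisolated point. Then there are points $o,p_1,\dots,p_N$ such that the numbers $s_j=d(o,p_j)>0$ satisfy $s_{j-1}\le\varepsilon s_j/2$, where $s_0=0$. Take $q_j=o$ and $b=\tilde b(d(o,\cdot))$, where $\tilde b'=u_j$ on $(s_{j-1},s_j)$ and $\tilde b'=0$ beyond $s_N$.

Otherwise $\Xi$ is bounded and complete but not compact, so it contains an infinite uniformly separated set. By Ramsey's theorem, there are $2N$ points $p_j,q_j$ with mutual distances in $[2s,2s/(1-\varepsilon)]$ for some $s>0$. Take $b=\sum_j\big[(s-d(\cdot,p_j))_+-(s-d(\cdot,q_j))_+\big]u_j$.
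\end{proof}

\begin{remark}
The number $4/\pi$ is Gr\"unbaum's projection constant of the Euclidean plane \cite{Gru}. It appears because $\mathcal M(\R)$ is isometric to $L^1(\R)$. Averaging over directions, as in (i), is the classical way to compute it. The Ollivier--Ricci curvature considered in \cite{EFA} records how $x\mapsto\mm_x$ acts on pairs of points, while $\rho^\star$ depends on how planes of laws sit in $\mathcal M(\Xi)$.
\end{remark}

\section{Application: the forward-backward algorithm}\label{sec:fb}

Consider the iteration
\begin{equation}\label{FB}
x_{k+1}=\Psi(x_k),\qquad\Psi(x)=J_{hA}\big(x-hB_{\mm_x}(x)\big).
\end{equation}
It includes repeated projected gradient descent \cite{PZMH} and its proximal version \cite{DX}.

\begin{theorem}\label{thm:fb}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let Assumptions~\ref{A1}--\ref{A3} hold with $\rho<\rho^\star(\Xi)$, and suppose that each $B_{\mm_y}$ is itself $\mu$-strongly monotone. Let $0<h\le\varepsilon_0c^2/\ell^3$. If the iterates of \eqref{FB} lie in a set of finite diameter $R$, then they converge strongly to an equilibrium, and
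\[
\sum_{k\ge1}\dist\big(0,\cF(x_k)\big)^2\le\frac{4R^2}{h^4\ell^2}.
\]
\end{theorem}

Thus a point with residual at most $\varepsilon$ is found in $O(\varepsilon^{-2})$ iterations, with a constant independent of $\dim\cH$. For real data this holds for each $\rho<4/\pi$, in contrast with the hardness at $\rho=1+O(\varepsilon)$ for unrestricted data \cite{ACPSY}.

\begin{proof}
Put $\eta=h\ell$, $n=\lfloor\frac12\eta^{-1/2}\rfloor$ and $N=n^2$. Since $c\le2\ell$, for small $\varepsilon_0$ we have
\[
\tfrac1{16}\le N\eta\le\tfrac14,\qquad\eta^2\le\tfrac12hc,\qquad n\ge\frac{\ell}{4c\sqrt{\varepsilon_0}} .
\]
The map $\Psi$ is $(1+\eta)$-Lipschitz, so $\Psi^l$ is $2$-Lipschitz for $l\le N$. We work in $D=\cH$. Fix $i<j$, and set $\Sigma=\sum_{k=i}^{j-1}d_k^2$ and $\Delta=\|x_i-x_j\|+N(d_i+d_j)$.

\smallskip
\emph{Step 1: upper bound on the filling area.} By Proposition~\ref{prop:trace} with $A=0$, the operator $\cB$ has planar trace at least $c$. At a point where $Du$ is an isometry, the area element of $u-h\cB\circ u$ is at most half the squared Hilbert--Schmidt norm of its derivative, hence at most $1-hc+\eta^2$. Where $Du$ is singular, this area element vanishes. As $J_{hA}$ is nonexpansive, $\Psi$ has area factor $1-hc/2$. Thus $\Psi^N$ has area factor $1-c/(64\ell)$.

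The cycle $\Psi^N\Pi_{ij}-\Pi_{i+N,j+N}$ is a sum of closed paths, one for each side of $\Pi_{ij}$ and at most four times as long as that side. The cycle $\Pi_{ij}-\Pi_{i+N,j+N}$ is a closed path of length at most $3\Delta$. Lemma~\ref{lem:fill} gives
\begin{equation}\label{fbfill}
\Fill(\Pi_{ij})\le\frac{64\ell}c\big(4\Sigma+7\Delta^2\big).
\end{equation}

\emph{Step 2: lower bound.} Let $s_k=x_{k+1}-x_k$ and $q_k=s_k-h(\cB(x_{k+1})-\cB(x_k))$. Then $\|q_k-s_k\|\le\eta d_k$. Firm nonexpansiveness of $J_{hA}$ gives $d_{k+1}^2+\|q_k-s_{k+1}\|^2\le\|q_k\|^2$. Hence
\[
\|s_{k+1}-s_k\|^2\le2(d_k^2-d_{k+1}^2)+8\eta d_k^2 .
\]
Summing, we find
\[
\Theta:=\sum_{k=i}^{j+n-1}\|s_{k+1}-s_k\|^2\le8\eta\Sigma+8(d_i^2+d_j^2).
\]
The map $f=\Psi^n-\Id$ is $3$-Lipschitz, and $f(x_k)=\sum_{l=0}^{n-1}s_{k+l}$. For $l<n$ we have $2\langle s_{k+l},s_k\rangle\ge d_k^2-\|s_{k+l}-s_k\|^2$ and $\sum_{k=i}^{j-1}\|s_{k+l}-s_k\|^2\le l^2\Theta$. Therefore
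\[
P_{ij}(f,\Id)\ge\frac{n-3}2\,\Sigma-\frac{n^3}6\,\Theta\ge\Big(\frac n6-\frac32\Big)\Sigma-2\Delta^2 .
\]
On the closing segment, $\|f\|\le3\Delta$. By Lemma~\ref{lem:fill}(iii),
\[
\Big(\frac n6-\frac32\Big)\Sigma\le6\Fill(\Pi_{ij})+5\Delta^2 .
\]

\emph{Step 3: conclusion.} For small $\varepsilon_0$, this inequality, \eqref{fbfill} and the lower bound on $n$ imply $\Sigma\le\Delta^2$. So \eqref{star} holds with $r_k=d_k$ and some constant $C$. By Lemma~\ref{lem:polygon}, the iterates converge strongly. Their limit is a fixed point of $\Psi$, hence an equilibrium. Finally, $\Delta\le3NR\le R/\eta$, so $\sum_kd_k^2\le R^2/\eta^2$. It remains to note that $-q_k/h\in\cF(x_{k+1})$ and $\|q_k\|\le2d_k$.
\end{proof}

For real data, the threshold is again sharp for every step size. It suffices to take in Example~\ref{ex} a small $\lambda\neq0$ with $|1-h\lambda|=1$.

\section{Comments, extensions and future work}\label{sec:comments}

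The value $\rho=1$ marks the loss of contraction and of uniqueness. Sustained bounded oscillation requires $\rho\ge\rho^\star(\Xi)$. Several points remain open.

\subsection*{The endpoint}
The proof of Theorem~\ref{thm:main}(ii) gives periodic orbits at $\rho=\rho^\star(\Xi)$ whenever the supremum in Definition~\ref{def:ratio} is attained, and Example~\ref{ex} does so for $\Xi=\R$. We have not settled the endpoint for general $\Xi$.

\subsection*{Other data spaces and potential operators}
We do not know $\rho^\star$ for the circle or for non-Euclidean norms on $\R^k$, nor a metric description of the spaces with $\rho^\star=1$. Also, the general construction of periodic orbits uses a skew term. For some spaces other than $\R$, the threshold within the class $A=\partial g$, $B=\nabla_xf$ may be larger.

\subsection*{Sampling}
Theorem~\ref{thm:fb} uses exact expectations, and its constants are not optimized. It would be useful to extend it to stochastic approximation in the range $1\le\rho<\rho^\star(\Xi)$.

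\appendix
\section{Proof of the convergence criterion}\label{app}

We prove Lemma~\ref{lem:polygon}. The symbol $P_{ij}$ also denotes the set traced by this path, with $P_{kk}=\{x_k\}$. Put $K=120C+5$.

\smallskip
\emph{Step 1: the sequence has bounded turning.} We claim that
\begin{equation}\label{turning}
\|x_k-x_i\|\le K\Delta_{ij}\qquad\text{whenever }i\le k\le j .
\end{equation}
Suppose that this fails for some $i_0\le k\le j_0$, and put $\varphi=\|\cdot-x_k\|$. Choose $(i,j)$ maximizing $\varphi(x_i)-K\Delta_{ij}$ over $i_0\le i\le k\le j\le j_0$. Write $R=\varphi(x_i)$ and $\Delta=\Delta_{ij}$, so that $R>K\Delta$. Then $i<k$, and $\Delta>0$ by \eqref{star}.

Call an index $l\in[i,j]$ \emph{large} if $r_l>\Delta/10$. By \eqref{star}, the sum of $r_l$ over the large indices is at most $10C\Delta$. Hence the closed set
\[
E=\Big[R-\frac{K\Delta}2+\Delta,\ R-\Delta\Big]\setminus\bigcup_{l\text{ large}}\big(\varphi(x_l)-2r_l,\ \varphi(x_l)+2r_l\big)\ \subset[0,R]
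\]
has measure $|E|\ge(K/2-2-40C)\Delta>20C\Delta$.

We show that every $p\in P_{ik}$ with $\varphi(p)\in E$ is at distance at least $\Delta/10$ from $P_{kj}$. Otherwise, take $q\in P_{kj}$ with $\|p-q\|<\Delta/10$. Choose $i'\in[i,k]$ and $j'\in[k,j]$ with $\|p-x_{i'}\|\le r_{i'}$ and $\|q-x_{j'}\|\le r_{j'}$. For $l=i',j'$ we have $|\varphi(p)-\varphi(x_l)|<r_l+\Delta/10$, so neither index is large. It follows that $\Delta_{i'j'}<\Delta/2$ and $\varphi(x_{i'})>R-K\Delta/2$. This contradicts the choice of $(i,j)$.

Consider the $1$-Lipschitz functions
\[
f(p)=\min\{\Delta/10,\ \dist(p,P_{kj})\},\qquad g(p)=\big|E\cap[0,\varphi(p)]\big| .
\]
On $P_{kj}$ we have $f=0$. On $[x_j,x_i]$ we have $\varphi\ge R-\Delta$, so $g$ is constant there. Along $P_{ik}$, the function $g$ goes from $|E|$ to $0$. It is locally constant where $\varphi\notin E$, and $f=\Delta/10$ where $\varphi\in E$. Therefore
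\[
|\Pi_{ij}(f,g)|=\frac{\Delta|E|}{10}>2C\Delta^2 .
\]
This contradicts \eqref{star} and Lemma~\ref{lem:fill}(iii), and proves \eqref{turning}.

\smallskip
\emph{Step 2: the sequence is Cauchy.} Since $\liminf_j\Delta_{0j}<\infty$, \eqref{star} gives $r_k\to0$, and \eqref{turning} shows that $(x_k)$ is bounded. Hence $\bar\Delta=\sup_{i,j}\Delta_{ij}$ is finite.

Suppose that $(x_k)$ is not Cauchy. Then there are $\sigma>0$ and indices $k_0<k_1<\cdots$ such that
\[
\|x_{k_{l+1}}-x_{k_l}\|\ge10K\sigma\quad\text{for all }l,\qquad r_k\le\sigma\quad\text{for }k\ge k_0 .
\]
Put $P^l=P_{k_lk_{l+1}}$. Let $l'<l<l''$, $p\in P^{l'}$ and $q\in P^{l''}$. There are vertices $x_i,x_j$ within distance $\sigma$ of $p,q$ respectively, with $k_0\le i\le k_l$ and $j\ge k_{l+1}$. By \eqref{turning},
\[
10K\sigma\le2K\Delta_{ij}\le2K\big(\|p-q\|+4\sigma\big).
\]
Thus nonconsecutive pieces are at distance at least $\sigma$ from each other.

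For odd $l$, let $U_l$ be the open $\sigma/3$-neighborhood of $P^l$ in $D$. These sets are at mutual distance at least $\sigma/3$. Define
\[
f=\Big(\frac\sigma3-\dist\Big(\cdot,\bigcup_{l\text{ odd}}P^l\Big)\Big)_+,\qquad
g=\min\big\{\sigma,\ \dist(\cdot,P^0\cup\dots\cup P^{l-1})\big\}\quad\text{on }U_l .
\]
The function $f$ is $1$-Lipschitz and vanishes outside $\bigcup U_l$. The function $g$ is $3$-Lipschitz on $\bigcup U_l$, and we extend it to $D$ with the same constant.

On an odd piece, $f=\sigma/3$ and $g$ goes from $0$ to $\sigma$, so $P^l(f,g)=\sigma^2/3$. On an even piece $P^{l'}$, the function $g$ is constant on each set $P^{l'}\cap U_l$: it equals $0$ if $l'<l$ and $\sigma$ if $l'>l$. Hence $P^{l'}(f,g)=0$. A closing segment contributes at most $\sigma\bar\Delta$ in absolute value. For every $n\ge1$, we conclude that
\[
\frac{n\sigma^2}3-\sigma\bar\Delta\le\Pi_{k_0k_{2n}}(f,g)\le6C\bar\Delta^2 .
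\]
This is false for large $n$. So $(x_k)$ is Cauchy, and it converges strongly. \qed

\end{document}
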